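\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\h}{\mathcal{H}}
\newcommand{\e}{\mathcal{E}}
\newcommand{\f}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Super-activating quantum memory with and without entanglement:\\
a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two finite-dimensional memory cells, neither of which has a noiseless qubit,
may have one when used together. A theorem of Guan, Feng and Ying states that
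this is equivalent to a condition on the eigenvalues of the two cells, and
also to the existence of an entangled stationary state. We give a short proof
of the eigenvalue criterion for all such pairs. It uses only linear algebra
and the fixed-point decomposition by which memory cells are defined. The
entanglement criterion is false as published, as a pair of qubit cells shows.
Our argument gives its exact replacement: a noiseless qubit appears if and
only if the cells have conjugate eigenvalues of modulus one of which
\emph{at least one} is external, and an entangled stationary state appears if
and only if they have such eigenvalues of which \emph{both} are external. For
two copies of one cell these conditions coincide, and the published
equivalence is recovered in full.
\end{abstract}

\section{Introduction}

A quantum device has to keep its data while noise acts on it again and again.
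Data placed in a \emph{noiseless subsystem} survive without any
correction~\cite{lidar}. The noiseless subsystems of a quantum operation $\e$
together form a \emph{hybrid memory cell}~\cite{kuperberg,bnpv}. This is a
list of orthogonal sectors, in which the choice of a sector carries classical
data and a sector of dimension at least two carries quantum data.

Guan, Feng and Ying~\cite{gfy} discovered that $\e\otimes\f$ can have a sector
of dimension at least two although $\e$ and $\f$ have none. Their main
theorem~\cite[Theorem~2]{gfy} describes this \emph{super-activation} in two
ways, by the so-called external eigenvalues of the cells and by the existence
of an entangled stationary state. Their proof begins with cells that have a
single sector. It uses the limiting behaviour of the powers of a channel, the
Perron--Frobenius theory of irreducible channels~\cite{wolf} and a periodic
decomposition theorem~\cite{decomp} to construct the minimal stationary states
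of a product of two such cells. Necessity of the eigenvalue condition is
deduced from this construction. Sufficiency is written out when both
eigenvalues are external, and the other cases are left to the reader.

In this paper, we replace the periodic analysis by a multiplication rule.
After a rescaling, eigenvectors with unimodular eigenvalues $a$ and $b$
multiply into the eigenspace of $ab$. Super-activation then means that an
explicit algebra is noncommutative, and each direction of the eigenvalue
criterion takes two lines. The cases left to the reader in~\cite{gfy} turn out
to contain a counterexample, so \emph{the theorem cannot be proved as
printed}: neither super-activation nor the eigenvalue condition implies
entanglement (Example~\ref{ex}). We prove the other four implications of the
theorem under its original hypotheses, and we determine exactly when an
entangled stationary state exists (Theorem~\ref{main}). For $\f=\e$, the case
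announced in the introduction of~\cite{gfy}, all six implications hold
(Corollary~\ref{cor}). All spaces are finite-dimensional. We assume neither
unitality nor a stationary state of full rank.

Our three lemmas are known in substance, and we prove them here so that the
whole argument is on the page. The multiplication rule appears in the work of
Novotn\'y, Alber, Jex and Mary\v{s}ka~\cite{naj,nmj}, and is a form of the
equality case of the Schwarz inequality~\cite{choi}. The cyclic group argument
in Lemma~\ref{blocks} goes back to Evans and H{\o}egh-Krohn~\cite{ehk}. The
splitting of eigenvectors of a product channel can be found in
\cite[Theorem~2.5]{jr} for unital channels and in~\cite{frt} in general. Our
contribution is the direct derivation of the eigenvalue criterion from these
facts, the counterexample, and the proof that entanglement needs an external
eigenvalue on both sides.

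\section{Quantum memory and its eigenvectors}

Let $B(\h)$ denote the operators on a finite-dimensional Hilbert space $\h$.
A \emph{memory cell} is a completely positive trace-preserving map
$\e(\cdot)=\sum_iE_i\cdot E_i^\dagger$ on $B(\h)$, and a state fixed by $\e$
is \emph{stationary}. The one structural result that we quote is the
\emph{fixed-point decomposition}~\cite{bnpv,wolf}, which is needed to state
the problem. It says that there is an orthogonal decomposition
$\h=\bigoplus_{k=1}^n\h_k\oplus\K$, with $\h_k=\h_{A_k}\otimes\h_{B_k}$, such
that the space of fixed points of $\e$ is
\begin{equation}\label{dec}
 \fix(\e)=\bigoplus_{k=1}^n\bigl(B(\h_{A_k})\otimes\sigma_k\bigr)\oplus0
\end{equation}
for some full-rank states $\sigma_k$ on $\h_{B_k}$. Every state on $\h_k$ is
bounded by a multiple of a stationary state on $\h_k$, so $\e$ restricts to a
cell on $\h_k$. We use the following notions from~\cite{gfy}.

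\begin{definition}
The \emph{shape} of $\e$ is $\lambda(\e)=(\dim\h_{A_1},\dots,\dim\h_{A_n})$,
and $|\lambda(\e)|_\infty$ is its largest entry. The multiset of eigenvalues
of $\e$ of modulus one is $\eta(\e)$. Those contributed by the restrictions of
$\e$ to $\h_1,\dots,\h_n$ are \emph{internal}. Those that remain when all
these contributions are removed, with multiplicity, are \emph{external}.
\end{definition}

From now on $a,b,c$ are complex numbers of modulus one, and
$V_a(\e)=\{A\in B(\h):\e(A)=aA\}$.

\begin{lemma}\label{basic}
Let $\e$ and $\f$ be memory cells. Then
\begin{enumerate}
\item[(i)] the multiplicity of $a$ in $\eta(\e)$ is $\dim V_a(\e)$, and
$\fix(\e\otimes\f)=\bigoplus_aV_a(\e)\otimes V_{\bar a}(\f)$;
\item[(ii)] $V_a(\e)\subseteq B(\K^\perp)$.
\end{enumerate}
\end{lemma}

The short proof is in the Appendix. Choose a stationary state $\sigma$ with
support $\K^\perp$, take its inverse on this support, and put
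\[
 W_a(\e)=\sigma^{-1/2}\,V_a(\e)\,\sigma^{-1/2}.
\]
We drop the argument $\e$ when it is clear. By Lemma~\ref{basic}(ii), the
rescaling is undone by $X\mapsto\sigma^{1/2}X\sigma^{1/2}$. By
Eq.~\eqref{dec} we have $\sigma=\bigoplus_k(s_k\otimes\sigma_k)\oplus0$ with
$s_k$ positive definite, and hence
\begin{equation}\label{alg}
 W_1=\bigoplus_{k=1}^n\bigl(B(\h_{A_k})\otimes I\bigr)\oplus0 .
\end{equation}
So $W_1$ is a $*$-algebra, which is commutative exactly when
$|\lambda(\e)|_\infty=1$.

\begin{lemma}\label{mult}
For every memory cell, $W_a^\dagger=W_{\bar a}$ and $W_aW_b\subseteq W_{ab}$.
\end{lemma}

\begin{proof}
The first claim holds because $\e$ preserves adjoints. For the second, take
$A\in V_a$ and $B\in V_b$. We must show that $A\sigma^{-1}B\in V_{ab}$. Put
$S=A\sigma^{-1}$, so that $S\sigma=A$, and put
$D_i=(E_iS-aSE_i)\sigma^{1/2}$. Then
\[
 \sum_i\tr(D_iD_i^\dagger)
 =\tr\e(S\sigma S^\dagger)+\tr\bigl(S\e(\sigma)S^\dagger\bigr)
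  -2\re\tr\bigl(\bar a\,\e(A)S^\dagger\bigr)=0,
\]
since each of the three traces equals $\tr(S\sigma S^\dagger)$. Thus
$E_iS=aSE_i$ on $\K^\perp$, which contains the range of $B$. It follows that
$\e(SB)=aS\e(B)=ab\,SB$.
\end{proof}

Now let $\f$ be a second cell, on $\h'$, rescaled by a stationary state
$\tau$ of maximal support. By Lemma~\ref{basic}, $\sigma\otimes\tau$ is a
stationary state of maximal support for $\e\otimes\f$. Rescaling by it gives
the $*$-algebra
\begin{equation}\label{prod}
 \A:=W_1(\e\otimes\f)=\bigoplus_aW_a(\e)\otimes W_{\bar a}(\f).
\end{equation}
A positive operator on $\h\otimes\h'$ is \emph{separable} if it is a sum of
tensor products of positive operators, and \emph{entangled} otherwise. The
rescaling and its inverse are conjugations by product operators, so they
preserve positivity and separability. Therefore:
\begin{itemize}
\item $|\lambda(\e\otimes\f)|_\infty\ge2$ if and only if $\A$ is
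noncommutative;
\item $\e\otimes\f$ has an entangled stationary state if and only if $\A$
contains an entangled positive operator.
\end{itemize}

\section{Super-activation of classical storage}

We first apply the multiplication rule to a cell that stores no quantum
information. Let $P_k$ be the projection onto $\h_k$, and write
$W_a^{jk}=P_jW_aP_k$. Let $\D(\e)$ be the span of the diagonal blocks
$W_a^{kk}$, over all $a$ and $k$.

\begin{lemma}\label{blocks}
Suppose that $|\lambda(\e)|_\infty=1$. Then
\begin{enumerate}
\item[(i)] $W_a=\bigoplus_{j,k}W_a^{jk}$, and $a$ is external if and only if
$W_a^{jk}\ne0$ for some $j\ne k$;
\item[(ii)] every nonzero $X\in W_a^{jk}$ is a multiple of a unitary from
$\h_k$ onto $\h_j$;
\item[(iii)] $\D(\e)$ is a commutative $*$-algebra, and every positive element
of $\D(\e)\otimes B(\h')$ is separable.
\end{enumerate}
\end{lemma}

\begin{proof}
By Eq.~\eqref{alg}, $W_1$ is the span of $P_1,\dots,P_n$. We use
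Lemma~\ref{mult} throughout.

(i) Since $P_j,P_k\in W_1$, we have $W_a^{jk}\subseteq W_a$, which gives the
direct sum. Since $P_k$ commutes with $\sigma$, the block $W_a^{kk}$ is the
rescaling of $V_a\cap B(\h_k)$. By Lemma~\ref{basic}(i), the external
multiplicity of $a$ is therefore
$\dim W_a-\sum_k\dim W_a^{kk}=\sum_{j\ne k}\dim W_a^{jk}$.

(ii) We have $X^\dagger X\in W_1^{kk}=\mathbb CP_k$ and
$XX^\dagger\in W_1^{jj}=\mathbb CP_j$.

(iii) The finite set $G_k=\{a:W_a^{kk}\ne0\}$ contains $1$, and by (ii) it is
closed under products. So it is a finite subgroup of the unit circle, and has
a generator $g$. Choose $U_k\in W_g^{kk}$ unitary on $\h_k$. If
$X\in W_{g^r}^{kk}$ with $r\geq 1$, then $X(U_k^\dagger)^r\in\mathbb CP_k$.
Hence
\begin{equation}\label{cyc}
 W_{g^r}^{kk}=\mathbb C\,U_k^r .
\end{equation}
The space $\D(\e)$ is closed under products and adjoints. It is spanned by
powers of the $U_k$, which act on mutually orthogonal subspaces, so it is
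commutative. If $\Pi_s$ are its minimal projections, a positive element of
$\D(\e)\otimes B(\h')$ has the separable form $\sum_s\Pi_s\otimes R_s$ with
$R_s\ge0$.
\end{proof}

This is all that the next section needs. In passing, it also gives the
description of classical super-activation in~\cite[Theorem~1]{gfy}. For a cell
of shape $(1)$, the \emph{period} $p(\e)$ is the number of elements of
$\eta(\e)$.

\begin{theorem}[Guan, Feng and Ying]\label{null}
If $\lambda(\e)=\lambda(\f)=(1)$, then $\lambda(\e\otimes\f)=(1,\dots,1)$ with
$\gcd(p(\e),p(\f))$ entries, and all stationary states of $\e\otimes\f$ are
separable.
\end{theorem}

\begin{proof}
There are no off-diagonal blocks, so $\A\subseteq\D(\e)\otimes\D(\f)$. Thus
$\A$ is commutative and its positive elements are separable. By
Eq.~\eqref{cyc}, $\eta(\e)$ lists each $p(\e)$-th root of unity once, and
likewise for $\f$. The number of sectors is $\dim\A$, which is
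$\gcd(p(\e),p(\f))$ by Eq.~\eqref{prod}.
\end{proof}

\section{Super-activation of quantum storage}

We now turn to the main theorem. Statements (1), (2) and (3) below are the
three that are asserted to be equivalent in~\cite[Theorem~2]{gfy}.

\begin{theorem}\label{main}
For memory cells $\e$ and $\f$ with
$|\lambda(\e)|_\infty=|\lambda(\f)|_\infty=1$, consider the statements:
\begin{enumerate}
\item[(1)] $|\lambda(\e\otimes\f)|_\infty\ge2$;
\item[(2)] some stationary state of $\e\otimes\f$ is entangled;
\item[(3)] $ab=1$ for some $a\in\eta(\e)$ and $b\in\eta(\f)$, at least one of
which is external;
\item[(4)] $ab=1$ for some $a\in\eta(\e)$ and $b\in\eta(\f)$, both of which
are external.
\end{enumerate}
Then $(1)\Leftrightarrow(3)$ and $(2)\Leftrightarrow(4)$. In particular, $(2)$
implies $(1)$ and $(3)$.
\end{theorem}

\begin{proof}
Let $Q_l$ be the projection onto the $l$-th summand $\h'_l$ in the fixed-point
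decomposition of $\f$. Call $X\otimes Y$ a \emph{transition from $(k,l)$ to
$(j,m)$} if, for some $a$,
\[
 0\ne X\in W_a^{jk}(\e),\qquad 0\ne Y\in W_{\bar a}^{ml}(\f).
\]
By Eq.~\eqref{prod} and Lemma~\ref{blocks}(i), the transitions span $\A$.
Moreover, (3) says that some transition changes at least one of the two
indices, and (4) says that some transition changes both. The projections
$P_k\otimes Q_l$ lie in $\A$ and add up to its unit.

$(1)\Rightarrow(3)$. If no transition changes an index, then
$\A\subseteq\D(\e)\otimes\D(\f)$, which is commutative by
Lemma~\ref{blocks}(iii).

$(3)\Rightarrow(1)$. A transition $T$ from $(k,l)$ to a different pair
satisfies $T(P_k\otimes Q_l)=T\ne0$ and $(P_k\otimes Q_l)T=0$. So $\A$ is
noncommutative.

$(4)\Rightarrow(2)$. Let $X\otimes Y$ be a transition from $(k,l)$ to $(j,m)$
with $j\ne k$ and $m\ne l$, and put $T=P_k\otimes Q_l+X\otimes Y\in\A$. The
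range of $TT^\dagger$ consists of the vectors $\xi+(X\otimes Y)\xi$ with
$\xi\in\h_k\otimes\h'_l$. By Lemma~\ref{blocks}(ii), for $\xi\ne0$ such a
vector has nonzero components in $\h_k\otimes\h'_l$ and in
$\h_j\otimes\h'_m$. If it were a product $u\otimes v$, then $P_ku\ne0$ and
$Q_mv\ne0$, whereas its component in $\h_k\otimes\h'_m$ is zero. A nonzero
separable operator has a nonzero product vector in its range, so
$TT^\dagger\in\A$ is entangled.

$(2)\Rightarrow(4)$. Suppose that no transition changes both indices, and fix
$(k,l)$. We claim that either all transitions from $(k,l)$ keep $k$, or all of
them keep $l$. Otherwise there are transitions $X\otimes Y$ to $(j,l)$ and
$X'\otimes Y'$ to $(k,m)$, with $j\ne k$ and $m\ne l$. Say $X\in W_a(\e)$ and
$X'\in W_c(\e)$. By Lemmas~\ref{mult} and~\ref{blocks}(ii),
\[
 0\ne XX'\in W_{ac}^{jk}(\e),\qquad 0\ne Y'Y\in W_{\overline{ac}}^{ml}(\f).
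\]
So $XX'\otimes Y'Y$ is a transition that changes both indices, a
contradiction.

The transitions from $(k,l)$ span $\A(P_k\otimes Q_l)$. By the claim, this
space lies in one of the $*$-algebras $\D(\e)\otimes B(\h')$ and
$B(\h)\otimes\D(\f)$. Every positive $R\in\A$ has $R^{1/2}\in\A$, and
\[
 R=\sum_{k,l}T_{kl}T_{kl}^\dagger,\qquad
 T_{kl}=R^{1/2}(P_k\otimes Q_l)\in\A(P_k\otimes Q_l).
\]
Each summand is separable by Lemma~\ref{blocks}(iii). Hence $R$ is separable,
and (2) fails.
\end{proof}

The implication $(4)\Rightarrow(2)$ is the case written out in~\cite{gfy}. Our
operator $TT^\dagger$ is a variant of the state used there, with the range
criterion~\cite{horodecki} in place of partial transposition.

\begin{corollary}\label{cor}
Let $|\lambda(\e)|_\infty=|\lambda(\f)|_\infty=1$. Statements $(1)$--$(4)$ are
all equivalent if $\f=\e$, and they then hold exactly when $\e$ has an
external eigenvalue. They are also all equivalent if neither cell has an
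internal eigenvalue other than $1$.
\end{corollary}

\begin{proof}
Let $\f=\e$. Statement (3) provides an external eigenvalue. If $a$ is any
external eigenvalue, then so is $\bar a$, because
$(W_a^{jk})^\dagger=W_{\bar a}^{kj}$, and this gives (4). For the last claim,
note that $1$ is never external, by Eq.~\eqref{alg}. So the numbers $a$ and
$b=\bar a$ in (3) differ from $1$. They are then not internal, and (4) holds.
\end{proof}

We end with an example in which (1) and (3) hold but (2) fails. It can be
checked without any of the results above.

\begin{example}\label{ex}
Let $\mathsf X,\mathsf Y,\mathsf Z$ be the Pauli matrices, and consider the
qubit cells
\[
 \e(\rho)=\mathsf Z\rho\mathsf Z,\qquad
 \f(\rho)=\langle1|\rho|1\rangle\,|0\rangle\langle0|
         +\langle0|\rho|0\rangle\,|1\rangle\langle1| .
\]
The second is the cell of~\cite[Example~1]{gfy}. On the basis
$I,\mathsf X,\mathsf Y,\mathsf Z$, the map $\e$ has eigenvalues $1,-1,-1,1$
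and $\f$ has eigenvalues $1,0,0,-1$. Thus $\lambda(\e)=(1,1)$ and
$\lambda(\f)=(1)$. The eigenvalue $-1$ is external for $\e$ and internal for
$\f$, so (3) holds. Furthermore,
\begin{align*}
 \fix(\e\otimes\f)
 &=\operatorname{span}\{I\otimes I,\ \mathsf Z\otimes I,\
    \mathsf X\otimes\mathsf Z,\ \mathsf Y\otimes\mathsf Z\}\\
 &=\{A\otimes|0\rangle\langle0|+\mathsf ZA\mathsf Z\otimes|1\rangle\langle1|
    \;:\;A\in B(\mathbb C^2)\}.
\end{align*}
The controlled-$\mathsf Z$ gate conjugates this space to
$B(\mathbb C^2)\otimes I$. Hence $\lambda(\e\otimes\f)=(2)$, and (1) holds.
An operator of the displayed form is positive only if $A\ge0$, and it is then
separable. So (2) fails.
\end{example}

The second cell in this example is a classical clock. It records the parity of
the number of phase flips applied to the first cell, and this record is enough
to keep a qubit.

\section{Conclusion}

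For two cells that store no quantum information separately, both questions
studied here are decided by the transitions between pairs of sectors. A
noiseless qubit appears when some transition changes the sector of at least
one cell. An entangled stationary state appears when some transition changes
the sectors of both. The two conditions agree for identical cells, and can
differ when a sector of one cell is periodic.

A related result of Lami and Giovannetti~\cite[Theorem~32]{lg} says that a
single channel can keep entanglement with a noiseless partner, in the limit of
infinitely many uses, exactly when its eigenvectors with unimodular
eigenvalues do not all commute. Example~\ref{ex} shows that noncommutativity
of the fixed points of $\e\otimes\f$ has no such consequence for entanglement
between the two cells.

\section*{Appendix: Proof of Lemma~\ref{basic}}

(i) The powers of $\e$ map states to states, so they are uniformly bounded.
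Hence no eigenvalue has modulus above one, and the Jordan blocks of the
eigenvalues of modulus one have size one. This proves the claim about
multiplicities. It also gives $B(\h)=\bigoplus_aV_a(\e)\oplus N$, where $N$ is
invariant and $\e^t\to0$ on $N$. Decompose
$B(\h')=\bigoplus_bV_b(\f)\oplus N'$ in the same way. The map $\e\otimes\f$
acts on $V_a(\e)\otimes V_b(\f)$ as the scalar $ab$, and its powers tend to
zero on every summand with a factor $N$ or $N'$. The formula for its fixed
points follows.

\medskip\noindent
(ii) This is~\cite[Lemma~2]{gfy}; here is a direct argument. Let
$A\in V_a(\e)$ have operator norm at most one, and write
$\re M=(M+M^\dagger)/2$. For every $c$ of modulus one and every $t\ge0$,
applying $\e^t$ to $\re(c\,\bar a^tA)\le I$ gives
\[
 \re(cA)\le\e^t(I).
\]
Let $\omega$ be a limit point of the bounded sequence
$\frac1r\sum_{t=0}^{r-1}\e^t(I)$. Then $\re(cA)\le\omega$ for all such $c$.
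Also $\e(\omega)=\omega$, so $\omega$ vanishes on $\K$ by Eq.~\eqref{dec}.
Let $M$ be $\re A$ or $\re(iA)$, and let $v\in\K$. The operators $\omega\pm M$
are positive and their sum annihilates $v$. So each of them annihilates $v$,
and $Mv=0$. Therefore $Av=A^\dagger v=0$, that is, $A\in B(\K^\perp)$.
\hfill$\Box$

\end{document}
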